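\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\LN}{{\mathbb L}_N}
\newcommand{\HN}{{\mathbb H}_N}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The CFL barrier of explicit Runge-Kutta methods]{The CFL barrier of explicit Runge-Kutta methods\\ and the price of strong stability}
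\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65M12; Secondary 65L06, 30E10, 47A25}
\keywords{Runge-Kutta methods, CFL condition, strong stability, numerical range, Hurwitz determinants, Yablonskii-Vorob'ev polynomials.}

\begin{abstract}
Tadmor proved that an explicit Runge-Kutta method is stable for negative semi-definite linear systems of any size, under a CFL condition set by the largest left semi-disc in its stability region. We determine how large this CFL number can be. For fixed linear order $p$ and $s\to\infty$ stages, the optimum is $\big(4s-\xi_p(44s)^{1/3}\big)/(3\sqrt3)+o(1)$. Here $\xi_p$ is the largest real zero of a Yablonskii-Vorob'ev polynomial, and it vanishes precisely for $p\leq4$. If every step must be a contraction, then for large $s$ the optimum drops by an amount which stays between two positive constants depending only on $p$.
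\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction --- how large can the time step be?}
The cost of integrating a large system of ODEs by an explicit Runge-Kutta (RK) method is often decided by one number, the stable time step per function evaluation. This paper finds the limit on that number for methods which must remain stable on all dissipative linear systems, whatever their dimension.

We consider $\dot{\by}=\LN\by$ with a real $N\times N$ matrix which is \emph{negative}\footnote{The weighted setting of \cite{Tad2025}, $\LN^\top\HN+\HN\LN\leq0$ with $\HN>0$, reduces to this one on replacing $\LN$ by $\HN^{1/2}\LN\HN^{-1/2}$.}, meaning that $\LN+\LN^\top\leq0$. An explicit $s$-stage RK method advances the solution by
\begin{equation}\label{eq:RK}
\bu_{n+1}=\cP(\Delta t\,\LN)\bu_n,\qquad \deg\cP\leq s,\qquad \cP(z)=e^z+O(z^{p+1}).
\end{equation}
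Let $\Pi_{s,p}$, $1\leq p\leq s$, be the set of real polynomials in \eqref{eq:RK}. Thus `order' means linear order; the classical order for nonlinear problems is taken up in section \ref{sec:nonlinear}. We write $W(A)$ and $r(A)$ for the numerical range and the numerical radius of $A$, and set
\[
D:=\{w:\ \re w\leq0,\ |w|\leq1\},\qquad \cC(\cP):=\max\{C\geq0:\ |\cP(Cw)|\leq1\ \text{for all}\ w\in D\}.
\]
Crouzeix and Palencia \cite{CP2017} proved that for $g$ analytic near $W(A)$,
\begin{equation}\label{eq:CP}
\|g(A)\|\leq(1+\sqrt2)\max_{W(A)}|g|.
\end{equation}
From this Tadmor \cite[Theorem 4.4]{Tad2025} deduced that for all negative $\LN$ and all $n$,
\begin{equation}\label{eq:Tadmor}
\Delta t\cdot r(\LN)\leq\cC(\cP)\quad\leadsto\quad\|\cP^n(\Delta t\,\LN)\|\leq1+\sqrt2 .
\end{equation}
The semi-disc goes back to Kreiss, Scherer and Wu \cite{KS1992,KW1993}. For a given method the CFL number $\cC(\cP)$ cannot be increased: beyond it, a negative normal $2\times2$ matrix already produces exponential growth. A larger time step must therefore come from a better method, and we are led to
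\[
\cC_{s,p}:=\sup\{\cC(\cP):\ \cP\in\Pi_{s,p}\}.
\]

\subsection{Optimal stability regions}
The corresponding problem has classical solutions for other shapes. With $s\geq2$ stages, the largest stable disc tangent to the imaginary axis at the origin has radius $s$, \cite{JN1978}, and the largest stable imaginary interval has half-length $s-1$, \cite{Vic1983,KG1984}. In particular $\cC_{s,p}\leq s-1$. In the other direction, the classical method RK4 has $\cC\geq2.61$, \cite[\S4.1]{Tad2025}, and repeating it yields about $0.65$ per stage. General shapes are optimized numerically in \cite{KA2012}.

Potential theory suggests the leading behavior. The maximum principle outside the stability region underlies the comparison theorems of Jeltsch and Nevanlinna \cite{JN1981}, and the asymptotically sharp Bernstein inequality of Nagy and Totik \cite{NT2005} is governed by the normal derivative of Green's function. For the semi-disc at the origin this derivative is
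\[
\gamma:=\frac4{3\sqrt3}=0.7698\ldots,
\]
a value used by Shugart and Altschuler \cite{SA2025} in lower bounds for variational inequalities. The inequality $\cC_{s,p}\leq\gamma s$ follows at once from it and the Bernstein-Walsh lemma, and we claim no novelty for that inequality. It does not tell how much is lost by imposing accuracy, or by improving the stability bound in \eqref{eq:Tadmor}.

\subsection{Strong stability}
The solution of Crouzeix's conjecture, see \cite{LS2026} and the independent work cited there, lowers the bound in \eqref{eq:Tadmor} to $2$. The best conceivable bound is $1$, which is \emph{strong stability}. Define
\[
\cS(\cP):=\sup\{C\geq0:\ \|\cP(A)\|\leq1\ \text{for all negative}\ A\ \text{with}\ r(A)\leq C\},
\]
and define $\cS'(\cP)$ in the same way with $\|A\|\leq C$. Their suprema over $\Pi_{s,p}$ satisfy
\[
\cS_{s,p}\leq\cS'_{s,p}\leq\cC_{s,p}.
\]
The three-stage third-order method has $\cS'\geq1$, \cite{Tad2002}, whereas RK4 has $\cS'=0$, \cite{SS2017}. Criteria for strong stability under a sufficiently small time step are given in \cite{SS2019,AAJ2023}. So for an individual method, contractivity may cost the entire CFL number. This brings us to the question:
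\begin{quote}
How far can the CFL number in \eqref{eq:Tadmor} be pushed with $s$ stages and order $p$, and how much of it survives when $1+\sqrt2$ is replaced by $1$?
\end{quote}

\subsection{The barrier}
The answer involves the Yablonskii-Vorob'ev polynomials, known from the rational solutions of the second Painlev\'e equation. They are the monic polynomials given by $Q_0=1$, $Q_1=x$ and
\begin{equation}\label{eq:YV}
Q_{k+1}Q_{k-1}=xQ_k^2-4\big(Q_kQ_k''-(Q_k')^2\big).
\end{equation}
For example, $Q_2=x^3+4$ and $Q_3=x^6+20x^3-80$. Let $x_n$ be the largest real zero of $Q_{2n-1}$, and set
\begin{equation}\label{eq:B}
\cB_{s,p}:=\frac{4s-\xi_p\,(44s)^{1/3}}{3\sqrt3},\qquad \xi_p:=x_{\lceil p/4\rceil}.
\end{equation}
Thus $\xi_p=0$ for $p\leq4$, $\xi_p=(6\sqrt5-10)^{1/3}\approx1.506$ for $5\leq p\leq8$, and $\xi_p$ increases at every fourth order. We prove that for each fixed $p$, as $s\to\infty$,
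\[
\cC_{s,p}=\cB_{s,p}+o(1),\qquad
0<\liminf\,(\cC_{s,p}-\cS'_{s,p})\leq\limsup\,(\cC_{s,p}-\cS_{s,p})\leq16(p+4).
\]
The barrier is derived in section \ref{sec:barrier} and attained in section \ref{sec:attained}. Section \ref{sec:strong} constructs methods which are contractive on all negative systems up to a bounded distance from the barrier. It also constructs non-normal matrices on which every sequence of methods approaching the barrier fails to contract. Among the consequences in section \ref{sec:examples}: no explicit RK method improves the CFL number per stage of RK4 by $18\%$, and a method of order five or higher needs at least $23$ stages to match it. Our constructions are asymptotic in $s$, and we do not address their error constants or internal round-off.

\section{Stability and accuracy impose a barrier}\label{sec:barrier}
\subsection{The exterior of the semi-disc}
The tangent maps ${\mathbb C}/\pi{\mathbb Z}$ bijectively onto the Riemann sphere minus $\{\pm i\}$, and $t=\tan(\alpha+i\tau)$ satisfies
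\begin{equation}\label{eq:tan}
\frac{2\re t}{1+|t|^2}=\frac{\sin2\alpha}{\cosh2\tau},\qquad
\frac{1-|t|^2}{1+|t|^2}=\frac{\cos2\alpha}{\cosh2\tau},\qquad
\frac{|1+t^2|}{1+|t|^2}=\frac1{\cosh2\tau}.
\end{equation}
Consequently, the three functions
\begin{equation}\label{eq:maps}
w=\tan\theta,\qquad v=\tan\frac{2\theta}3,\qquad \Phi=\frac{\sqrt3+v}{\sqrt3-v}
\end{equation}
map the strip $0<\re\theta<3\pi/4$ conformally onto the exterior of $D$, the right half-plane, and the exterior of the unit disc. We pass freely between these variables. The points $w=0,\pm i,\infty$ correspond to $v=0,\pm i,\sqrt3$. The boundary $\partial D$ consists of the \emph{diameter}, where $w=i\tanh\tau$ and $v=i\tanh\frac{2\tau}3$, and the \emph{arc}, where $v=i\coth\frac{2\tau}3$. Hence
\begin{equation}\label{eq:vw}
|v|\geq\tfrac23|w|\ \ \text{on}\ \partial D,\qquad |v|\geq1\ \ \text{on the arc}.
\end{equation}
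Near the origin, $w=\frac32v+\frac58v^3+\frac3{16}v^5+\ldots$ and $\log\Phi=\frac2{\sqrt3}\big(v+\frac19v^3+\frac1{45}v^5+\ldots\big)$ are odd functions of $v$. Given a candidate CFL number $C=\gamma s-d$, we form the odd series
\begin{equation}\label{eq:psi}
\psi:=\frac{s\log\Phi-Cw}2=d\Big(\frac34v+\frac5{16}v^3+\frac3{32}v^5+\ldots\Big)-\frac s{\sqrt3}\Big(\frac{11}{36}v^3+\frac{37}{360}v^5+\ldots\Big).
\end{equation}
Its linear and cubic terms balance in the variables
\begin{equation}\label{eq:scale}
\zeta:=\lambda v,\qquad x:=\frac{3d}{4\lambda},\qquad \lambda:=\frac{(44s)^{1/3}}{4\sqrt3}.
\end{equation}
Indeed,
\begin{equation}\label{eq:scaled}
\psi=x\zeta-\tfrac43\zeta^3+O(\lambda^{-2}),\qquad C=\cB_{s,p}-\tfrac43\lambda\,(x-\xi_p),
\end{equation}
where the error bound applies to each Taylor coefficient in $\zeta$, uniformly for bounded $x$.

\subsection{Hurwitz determinants}
For a real odd power series $\psi(\zeta)$ write $e^\psi=\sum e_j\zeta^j$, with $e_j=0$ for $j<0$, and let
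\[
\Delta_k[\psi]:=\det(e_{2j-i})_{i,j=1}^k,\qquad \Delta_0=\Delta_{-1}=1 .
\]
Each $\Delta_k$ is a polynomial in finitely many coefficients of $\psi$. Routh's algorithm starts from $T_0:=\tanh\psi$, the odd part of $e^\psi$ divided by its even part, and generates odd series $T_k$ by
\begin{equation}\label{eq:Routh}
\frac1{T_{k-1}}=\frac1{c_k\zeta}+T_k,\qquad c_k:=T_{k-1}'(0).
\end{equation}
If $\Delta_1,\ldots,\Delta_{k-1}\neq0$, then $T_{k-1}$ is well defined and\footnote{The leading entries of the Routh array are $\Delta_k/\Delta_{k-1}$, \cite[Chapter XV, \S\S3, 6]{Gan1959}, and $c_k$ is the ratio of two consecutive ones. Only finitely many $e_j$ are involved, so the identity for polynomials applies to series.}
\begin{equation}\label{eq:ck}
c_k=\Delta_k\Delta_{k-2}/\Delta_{k-1}^2 .
\end{equation}
The next lemma turns stability into algebraic inequalities between $s$ and $C$. Its proof uses the classical removal of a pole from a positive real function.

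\begin{lemma}[{\bf Stable methods pass the Hurwitz test}]\label{lem:Hurwitz}
Let $\cP\in\Pi_{s,p}$ and $0<C\leq\cC(\cP)$. Then the series \eqref{eq:psi}, in either variable $v$ or $\zeta$, satisfies $\Delta_k[\psi]>0$ whenever $2k-1\leq p$.
\end{lemma}
\begin{proof}
We write the proof in $\zeta$; the value of $\lambda>0$ plays no role. The function
\begin{equation}\label{eq:F}
F:=\cP(Cw)\,\Phi^{-s}
\end{equation}
is analytic outside $D$, infinity included, and $|F|\leq1$ there by the maximum principle. As a function of $\zeta$ it is real on the positive axis and analytic near $0$, where $F=e^{-2\psi}+O(\zeta^{p+1})$. Moreover $F(\zeta)F(-\zeta)=\cP(Cw)\cP(-Cw)$ is not constant. So $Z_0:=(1-F)/(1+F)$ has the following property with $k=0$:
\begin{quote}
$Z_k$ is analytic in the right half-plane and near $0$, it is not odd, $\re Z_k\geq0$ in the right half-plane, and $Z_k=T_k+O(\zeta^{p+1-2k})$.
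\end{quote}
Suppose that $Z_{k-1}$ has this property and that $2k-1\leq p$. Then $Z_{k-1}=c_k\zeta+O(\zeta^2)$ and $Z_{k-1}\not\equiv0$. Its first nonzero Taylor term must have nonnegative real part on the right half-plane, which forces $c_k>0$. By the open mapping theorem $\re Z_{k-1}>0$ in that half-plane, so we may define $Z_k$ by
\begin{equation}\label{eq:Z}
\frac1{Z_{k-1}}=\frac1{c_k\zeta}+Z_k .
\end{equation}
This function is analytic near $0$, is not odd, and equals $T_k+O(\zeta^{p+1-2k})$. We have $\liminf\re Z_k\geq0$ at infinity and at each nonzero point of the imaginary axis, hence also at $0$ by continuity. The minimum principle gives $\re Z_k\geq0$. By induction, $c_k>0$ whenever $2k-1\leq p$, and \eqref{eq:ck} completes the proof.
\end{proof}

\subsection{The scaling limit}
The Hurwitz determinants of the limit in \eqref{eq:scaled} are given by the formula of Kajiwara and Ohta \cite{KO1996}, which in the normalization of \cite{CM2003} reads
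\begin{equation}\label{eq:KO}
\Delta_k\big[x\zeta-\tfrac43\zeta^3\big]=\frac{Q_k(x)}{1!!\,3!!\cdots(2k-1)!!}.
\end{equation}
We need the following sign pattern, which is verified in the appendix.

\begin{lemma}[{\bf The last zeros}]\label{lem:zeros}
We have $0=x_1<x_2<\ldots$, and for each $n\geq1$:
\begin{itemize}
\item[(i)] $Q'_{2n-1}(x_n)>0$;
\item[(ii)] $Q_k>0$ on $[x_n,\infty)$ for $k\leq2n$, $k\neq2n-1$;
\item[(iii)] $Q_{2n+1}<0$ on $[x_n,x_{n+1})$.
\end{itemize}
\end{lemma}

From here to the end of section \ref{sec:strong}, $p$ is fixed and $n:=\lceil p/4\rceil$, so that $4n-3\leq p\leq4n$.

\begin{theorem}[{\bf The CFL barrier}]\label{thm:barrier}
Every $\cP\in\Pi_{s,p}$ satisfies $\cC(\cP)<\gamma s$. Moreover, there is a constant $K_p$ such that
\[
\cC_{s,p}\leq\cB_{s,p}+K_p\,s^{-1/3},\qquad s\geq p.
\]
\end{theorem}
\begin{proof}
Let $0<C\leq\cC(\cP)$. The inequality $\Delta_1>0$ says that $x>0$, which is the first claim. For the second we may assume $0<x<x_n$, in view of \eqref{eq:scaled}. Put $\mu(x):=\min_{1\leq k\leq2n-1}Q_k(x)$. Lemma \ref{lem:Hurwitz}, \eqref{eq:scaled} and \eqref{eq:KO} give $\mu(x)\geq-O(\lambda^{-2})$. By lemma \ref{lem:zeros}, the continuous function $\mu$ is negative on $[0,x_n)$, and $Q_{2n-1}$ crosses zero at $x_n$ with positive slope. Hence $\mu(x)\leq-c\,(x_n-x)$ on $[0,x_n]$ for some $c>0$. Therefore $x_n-x=O(\lambda^{-2})$ and $C\leq\cB_{s,p}+O(\lambda^{-1})$. Since $\cB_{s,p}>0$ for large $s$, enlarging $K_p$ also covers the case $\cC(\cP)=0$.
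\end{proof}

\section{The barrier is attained}\label{sec:attained}
\begin{theorem}[{\bf The optimal CFL number}]\label{thm:optimal}
For each fixed $p\geq1$,
\[
\cC_{s,p}=\frac{4s-\xi_p\,(44s)^{1/3}}{3\sqrt3}+o(1),\qquad s\to\infty.
\]
\end{theorem}
The proof reverses the previous argument. We run Routh's algorithm backwards to produce $F$, and then take the polynomial part of $\Phi^sF$, after inserting a filter which vanishes at the two corners. Such weighted Faber polynomials are a standard tool for extremal problems, \cite{Wid1969}; see \cite{MRW2025} for weights adapted to corners. Here $|\cP(0)|=1$ leaves no room for an error at the origin, and the poles of $F$ approach the origin as $s\to\infty$. The construction has to control both.

We fix $\delta>0$. Constants, including those implied by $O(\cdot)$ and $\asymp$, may depend on $p$ and $\delta$ only, and $s$ is taken sufficiently large.

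\subsection{A filter for the corners}
Let $M:=4n+1$, and let $b$ be the Butterworth polynomial of degree $M$: the monic polynomial whose zeros are those zeros of $1+(-u^2)^M$ which lie in the left half-plane. These zeros are unimodular, $b$ is real, and
\begin{equation}\label{eq:b}
b(u)b(-u)=1+(-u^2)^M,\quad b(0)=1,\quad 0<b'(0)\leq M,\quad \max_{|u|\leq1}|b(u)|\leq2^M .
\end{equation}
In particular $|b(iy)|^2=1+y^{2M}$ for real $y$. Our filter is the rational function
\[
\chi(v):=\frac1{b(\delta v)\;b\big(\delta v/(1+v^2)\big)} .
\]
Since $v/(1+v^2)$ preserves the right half-plane, $\chi$ has no pole in the closed half-plane or at infinity. It vanishes to order $M$ at $v=\pm i$, and
\begin{equation}\label{eq:chi}
|\chi|\leq\big(1+|\delta v|^{2M}\big)^{-1/2}\quad\text{on}\ \partial D .
\end{equation}
By \eqref{eq:b}, the even part of $\log\chi$ is $O(v^{2M})$. Thus $\chi=e^{-2\psi_\chi}+O(v^{2M})$ with an odd series $\psi_\chi=\beta v+O(v^3)$, where $\beta:=\delta b'(0)$. We aim at the CFL number
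\begin{equation}\label{eq:C}
C:=\cB_{s,p}-\tfrac83\beta,\qquad\text{that is,}\quad x=x_n+2\beta/\lambda .
\end{equation}

\subsection{Routh's algorithm in reverse}
By \eqref{eq:scaled} and \eqref{eq:C}, coefficient by coefficient,
\[
\widetilde\psi:=\psi-\psi_\chi=(x_n+\beta/\lambda)\zeta-\tfrac43\zeta^3+O(\lambda^{-2}).
\]
Let $m:=2n$, and let $\Delta_k,c_k,T_k$ now refer to $\widetilde\psi$. By \eqref{eq:KO} and lemma \ref{lem:zeros}, $\Delta_{m-1}\asymp\lambda^{-1}$ is positive, and the other $\Delta_k$ with $k\leq m$ have positive limits. So $c_1,\ldots,c_m$ are positive, and
\[
c_k\to c_k^*>0\quad(k\leq m-2),\qquad c_{m-1}\asymp\lambda^{-1},\qquad c_m\asymp\lambda^2 .
\]
We terminate the continued fraction at the scale set by the last two coefficients:
\[
Z_m:=\frac{\kappa y}{1+y},\qquad y:=\frac\zeta\sigma,\qquad
\sigma:=(c_{m-1}c_m)^{-1/2}\asymp\lambda^{-1/2},\qquad
\kappa:=\Big(\frac{c_{m-1}}{c_m}\Big)^{1/2}\to0 .
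\]
Define $Z_{m-1},\ldots,Z_0$ by \eqref{eq:Z}, and put
\[
F:=\frac{1-Z_0}{1+Z_0},\qquad f:=\Phi^s\chi F .
\]
Each $Z_k$ is a real rational function which preserves the right half-plane, so $|F|\leq1$ on the closed half-plane. We have $Z_m-T_m=O(\zeta)$ and $Z_{k-1}-T_{k-1}=-Z_{k-1}T_{k-1}(Z_k-T_k)$, whence $F=e^{-2\widetilde\psi}+O(\zeta^{2m+1})$. Altogether, for each fixed $s$,
\begin{equation}\label{eq:f}
f=e^{Cw}+O(w^{4n+1})\ \ \text{as}\ w\to0,\qquad |f|\leq|\chi|\ \ \text{on}\ \partial D .
\end{equation}
The choice of $Z_m$ keeps the poles of $F$ far enough from the imaginary axis.

\begin{lemma}[{\bf A pole-free layer}]\label{lem:layer}
Let $\eta:=s^{-2/3}$. For large $s$ we have $|F|\leq2$ on the set $V:=\{v:\ \re v\geq-\eta(1+|v|^2)\}\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Let ${\mathcal H}$ be the closed right half-plane together with $\infty$. If $v\in V$ and $a\geq1$, then $\re(av)\geq-a\eta(1+|av|^2)$. Since $\lambda\eta/\sigma\asymp\lambda^{-1/2}$, both $\zeta$ and $y$ lie within spherical distance $o(1)$ of ${\mathcal H}$, uniformly on $V$. Two steps of \eqref{eq:Z} give
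\[
Z_{m-2}=\kappa\,\frac{y(1+y+y^2)}{1+y+2y^2+y^3}.
\]
The fraction is independent of $s$ and finite at $\infty$, and by the Hurwitz criterion for cubics its poles lie in the open left half-plane. Hence $Z_{m-2}\to0$ uniformly on $V$.

The remaining steps express $Z_0$ as a sphere-valued function of $(\zeta,Z_{m-2},c_1,\ldots,c_{m-2})$. This function is continuous at each point $(\zeta,0,c_1^*,\ldots,c_{m-2}^*)$ with $\zeta\in{\mathcal H}$. Indeed, for $\zeta\neq0$ every step is a M\"obius map depending continuously on $1/(c_k\zeta)$, while near $\zeta=0$ it reads $Z_{k-1}=c_k\zeta/(1+c_k\zeta Z_k)$. The values at these points belong to ${\mathcal H}$. By compactness, $Z_0$ stays within spherical distance $o(1)$ of ${\mathcal H}$ on $V$, so that $|F|\leq1+o(1)$.
\end{proof}

\subsection{Passing to a polynomial}
We extend \eqref{eq:maps} to the strip $-\eta\leq\re\theta\leq3\pi/4+\eta$, on which $w=\tan\theta$ is still injective. The edges are mapped to two circular arcs inside $D$ with endpoints $\pm i$: an arc $\Gamma_1$ next to the diameter, and an arc $\Gamma_2$ next to the arc of $D$. Let $\Gamma:=\Gamma_1\cup\Gamma_2$, oriented counterclockwise. By \eqref{eq:tan},
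\begin{equation}\label{eq:rho}
\frac{2\re v}{1+|v|^2}=\rho\sin\big(\tfrac43\re\theta\big),\qquad
\rho:=\frac{|1+v^2|}{1+|v|^2}=\frac1{\cosh(\frac43\im\theta)} .
\end{equation}
On the wider strip, therefore, $v\in V$, $|F|\leq2$ and $\chi=O(\rho^M)$. So $f$ is analytic in $w$ outside $\Gamma$, has a pole of order at most $s$ at infinity, and is continuous up to $\Gamma$ with $f(\pm i)=0$.

\begin{lemma}[{\bf Decay inside the semi-disc}]\label{lem:decay}
As $s\to\infty$,
\[
\epsilon_s:=\int_\Gamma\frac{|f(\omega)|\,|\mathrm{d}\omega|}{|\omega|^{2M}\dist(\omega,\partial D)}\ \longrightarrow\ 0 .
\]
\end{lemma}
\begin{proof}
On $\Gamma$ the sine in \eqref{eq:rho} equals $-\sin\frac{4\eta}3$. Since $|\sqrt3-v|^2\leq4(1+|v|^2)$,
\[
|\Phi|^2=1+\frac{4\sqrt3\,\re v}{|\sqrt3-v|^2}\leq1-\frac{\sqrt3}2\,\rho\sin\frac{4\eta}3\leq1-\eta\rho
\quad\leadsto\quad |f|=O\big(\rho^Me^{-s\eta\rho/2}\big).
\]
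Next, apply \eqref{eq:tan} to $\omega=\tan\theta\in\Gamma$. Using $\rho^{-1}\leq\cosh(2\im\theta)\leq2\rho^{-2}$, we find
\[
|\omega|\geq\dist(\omega,\partial D)=\min\{-\re\omega,\,1-|\omega|\}\geq\frac{\sin2\eta}{2\cosh(2\im\theta)}\geq\frac{\eta\rho^2}4,
\]
and also $|\omega|^2\geq1/3$ when $\rho\leq1/2$. Recall that $s\eta=s^{1/3}$. Where $\rho\geq1/2$, the integrand is $O(\eta^{-2M-1}e^{-s\eta/4})$. Where $\rho\leq1/2$, it is
\[
O\big(\eta^{-1}\rho^{M-2}e^{-s\eta\rho/2}\big)=O\big(\eta^{-1}(s\eta)^{2-M}\big)=O\big(s^{(4-M)/3}\big).
\]
Both bounds tend to zero, since $M\geq5$, and $\Gamma$ has bounded length.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:optimal}]
For $w$ outside $\Gamma$ define
\[
q(w):=f(w)+\frac1{2\pi i}\oint_\Gamma\Big(\frac w\omega\Big)^{2M}\frac{f(\omega)}{\omega-w}\rd\omega .
\]
Without the factor $(w/\omega)^{2M}$ this would be, by Cauchy's formula, the polynomial part of $f$ at infinity. The factor changes the kernel by $-\sum_{j<2M}w^j\omega^{-j-1}$. Hence $q$ is a polynomial of degree at most $s$, and it is real by symmetry. The origin lies outside $\Gamma$, so $q-f$ vanishes there to order $2M$. By \eqref{eq:f},
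\begin{equation}\label{eq:method}
\cP_{s,\delta}(z):=q(z/C)\in\Pi_{s,4n}\subset\Pi_{s,p}.
\end{equation}
Moreover,
\begin{equation}\label{eq:qf}
|q-f|\leq\epsilon_s|w|^{2M}\quad\text{on}\ \partial D .
\end{equation}
On the other hand, \eqref{eq:f}, \eqref{eq:chi} and \eqref{eq:vw} give $|f|\leq1-c|w|^{2M}$ on $\partial D$, with $c>0$ independent of $s$. As soon as $\epsilon_s\leq c$, we have $|q|\leq1$ on $D$, and so
\[
\cC_{s,p}\geq C\geq\cB_{s,p}-\tfrac83\delta M .
\]
Since $\delta>0$ was arbitrary, this matches theorem \ref{thm:barrier}.
\end{proof}

\section{Strong stability is cheap, but it is not free}\label{sec:strong}
\begin{theorem}[{\bf The price of strong stability}]\label{thm:strong}
For each fixed $p\geq1$,
\[
0<\liminf_{s\to\infty}\,(\cC_{s,p}-\cS'_{s,p})\leq\limsup_{s\to\infty}\,(\cC_{s,p}-\cS_{s,p})\leq16(p+4).
\]
\end{theorem}
Observe that the upper bound allows all matrices admitted by the numerical radius, while the lower bound needs only those admitted by the norm. The two bounds follow from propositions \ref{prop:contract} and \ref{prop:expand}, respectively.

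\subsection{Contractive methods near the barrier}
We use von Neumann's inequality for the half-plane in its matrix-valued form: if $W(A)$ lies in the open left half-plane and $G$ is a bounded analytic matrix-valued function there, then
\begin{equation}\label{eq:vN}
\|G(A)\|\leq\sup_{\re w<0}\|G(w)\| .
\end{equation}
This is the Sz.-Nagy dilation theorem applied to the Cayley transform of $A$, see \cite{Pau2002}. The idea is to split the method into a part which lives near the diameter, to be estimated by \eqref{eq:vN}, and a small part which lives near the arc, to be estimated by \eqref{eq:CP}. A factorization then bounds the method by the larger of the two norms instead of their sum.

\begin{proposition}[{\bf Strong stability with a large time step}]\label{prop:contract}
For all sufficiently large $s$, the method \eqref{eq:method} with $\delta=6$ satisfies, for every $N$ and every negative $\LN$,
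\[
\Delta t\cdot r(\LN)\leq\cB_{s,p}-16(p+4)\quad\leadsto\quad\|\cP_{s,6}(\Delta t\,\LN)\|\leq1 .
\]
\end{proposition}
\begin{proof}
Since $M\leq p+4$, \eqref{eq:C} gives $C\geq\cB_{s,p}-16(p+4)$. It is thus enough to prove that $\|q(A)\|\leq1$ whenever $W(A)\subset D$.

Let $\widetilde f:=b(-w)^2f$ and $t:=|w|^{2M}$. By \eqref{eq:vw}, \eqref{eq:b}, \eqref{eq:chi} and \eqref{eq:f},
\begin{equation}\label{eq:ft}
\begin{aligned}
|\widetilde f|&\leq\frac{1+t}{(1+4^{2M}t)^{1/2}}\leq(1+t)^{-1/2}\leq1-\frac t4&&\text{on the diameter},\\
|\widetilde f|&\leq4^M6^{-M}<\frac14&&\text{on the arc}.
\end{aligned}
\end{equation}

\noindent{\bf The part near the diameter}. Let $U$ be the thin region between $\Gamma_1$ and the diameter, the diameter included. Put $\ell(w):=\big(w/(1-w)\big)^{2M}$, and for $\re w\leq0$, $w\notin\Gamma_1$, define
\[
h(w):={\mathbf 1}_U(w)\,\widetilde f(w)+\frac1{2\pi i}\int_{\Gamma_1}\frac{\ell(w)}{\ell(\omega)}\,\frac{\widetilde f(\omega)}{\omega-w}\rd\omega .
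\]
The arc $\Gamma_1$ runs from $-i$ to $i$, with $U$ on its right. Near the corners, $f$ is an analytic function of $v$ vanishing to order $M\geq5$, and $v\mp i$ behaves like $(w\mp i)^{2/3}$. So the density $\widetilde f/\ell$ is $C^1$ on the closed arc and vanishes at its endpoints. By the Plemelj formulas, the integral has continuous one-sided limits, is continuous at $\pm i$, and has a jump which cancels that of the first term. Hence $h$ is analytic in the left half-plane and continuous on its closure. It tends to zero at infinity.

Points of the imaginary axis and of the arc of $D$ are not interior to $D$, so at such points $|\omega-w|\geq\dist(\omega,\partial D)$. There the integral term is at most
\begin{equation}\label{eq:herr}
16^M\epsilon_s\,|\ell(w)|\leq16^M\epsilon_s\min\{1,|w|^{2M}\}.
\end{equation}
By \eqref{eq:ft} and lemma \ref{lem:decay}, for large $s$ we get $|h|\leq1$ on the imaginary axis, and hence in the left half-plane.

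\smallskip\noindent{\bf The remainder}. Set
\[
g(w):=\frac{b(-w)^2q(w)-h(w)}{w^{2M}} .
\]
Near the origin both terms of the numerator agree with $\widetilde f$ up to $O(w^{2M})$. So $g$ is continuous on $D$ and analytic inside. By \eqref{eq:qf}, \eqref{eq:ft} and \eqref{eq:herr}, $|g|=O(\epsilon_s)$ on the diameter and $|g|\leq\frac14+O(\epsilon_s)$ on the arc. Thus $|g|\leq\frac13$ on $D$ for large $s$.

\smallskip\noindent{\bf The factorization}. By the definition of $g$,
\begin{equation}\label{eq:factor}
q=G\begin{bmatrix}h&0\\0&g\end{bmatrix}G^\top,\qquad G(w):=\frac1{b(-w)}\begin{bmatrix}1&w^M\end{bmatrix}.
\end{equation}
The row $G$ and the column $G^\top$ are bounded and analytic in the left half-plane. By \eqref{eq:b} they have norm one on the imaginary axis, and hence norm at most one in the half-plane. Replacing $A$ by $(1-\varepsilon)A-\frac\varepsilon2{\mathbb I}$ and letting $\varepsilon\downarrow0$, we may assume that $W(A)$ is interior to $D$. Then \eqref{eq:vN} shows that $G$, $G^\top$ and $h$, evaluated at $A$, are contractions. By \eqref{eq:CP}, $\|g(A)\|\leq(1+\sqrt2)/3<1$. All three factors in \eqref{eq:factor} are therefore contractions at $A$.
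\end{proof}

\subsection{Methods at the barrier are not contractive}
We first show that methods which come within $o(1)$ of the barrier all have the same limiting shape. In this subsection $s\to\infty$ along an arbitrary sequence.

\begin{lemma}[{\bf Rigidity at the barrier}]\label{lem:rigid}
Assume that
\begin{equation}\label{eq:near}
\cP_s\in\Pi_{s,p},\qquad 0<C_s\leq\cC(\cP_s),\qquad C_s=\cB_{s,p}+o(1),
\end{equation}
and let $q_s(w):=\cP_s(C_sw)$. Then $|q_s|\to1$ in arc-length measure on $\partial D$, and $q_s\to0$ at every interior point of $D$.
\end{lemma}
\begin{proof}
Return to the functions $F$ and $Z_k$ in the proof of lemma \ref{lem:Hurwitz}. By \eqref{eq:near}, $x=x_n+o(1/\lambda)$. Hence $c_1,\ldots,c_{2n-2}$ have positive limits, and $c_{2n-1}=o(1/\lambda)$. For $\zeta>0$ the $Z_k$ are real and nonnegative, so \eqref{eq:Z} gives
\[
Z_{2j-2}\leq\frac1{Z_{2j-1}}=\frac1{c_{2j}\zeta}+Z_{2j}\quad(1\leq j<n),\qquad Z_{2n-2}\leq c_{2n-1}\zeta .
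\]
At $\zeta=\sqrt3\lambda$, which corresponds to $w=\infty$, we conclude that
\[
0\leq Z_0\leq\sum_{j=1}^{n-1}\frac1{c_{2j}\zeta}+c_{2n-1}\zeta\ \longrightarrow\ 0 .
\]
Thus $F|_{w=\infty}\to1$. Parametrize $\partial D$ by $\Phi=e^{i\varphi}$; the measure $\mathrm{d}\varphi$ is equivalent to arc length. Since $|F|\leq1$, the mean value property yields
\[
\frac1{2\pi}\int_0^{2\pi}|q_s-\Phi^s|^2\rd\varphi=\frac1{2\pi}\int_0^{2\pi}|F-1|^2\rd\varphi\leq2-2F|_{w=\infty}\ \longrightarrow\ 0,
\]
which proves the first claim. For the second, split $q_s=(q_s-\Phi^s)+\Phi^s$ in Cauchy's formula on $\partial D$. The first contribution tends to zero by bounded convergence, and the second by the Riemann-Lebesgue lemma.
\end{proof}

To exploit this shape we put a negative weight at an interior point of $D$, where $q_s$ is small. The effect resembles that in Tsikalas' example for the annulus \cite{Tsi2022}, in which high powers attached to two parts of the boundary reinforce each other.

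\begin{proposition}[{\bf A universal counterexample}]\label{prop:expand}
There are an absolute constant $K_*>1$ and real negative $(s+1)\times(s+1)$ matrices $A_s$ with $\|A_s\|\leq1$, such that for every fixed $p$ and all methods satisfying \eqref{eq:near},
\[
\liminf_{s\to\infty}\|\cP_s(C_sA_s)\|\geq K_* .
\]
\end{proposition}
\begin{proof}
The point $w_0:=-\frac12$ is interior to both convex sets
\[
D_1:=D\cap\{\re w\leq-\tfrac14\},\qquad D_2:=D\cap\{|w|\leq\tfrac34\}.
\]
Let $\nu_j$ be the harmonic measure of $D_j$ at $w_0$, and let $\nu:=\nu_1+\nu_2$. Each $\nu_j$ is absolutely continuous with respect to arc length, and $\nu_j(\partial D)>0$. Fix $\Lambda>1$ with $\Lambda^{\nu_j(\partial D)}\geq4$ for $j=1,2$. Let $\varrho:=\Lambda$ on $\partial D$ and $\varrho:=1$ in the interior of $D$. For every polynomial $u$, Jensen's inequality and the subharmonicity of $\log|u|$ give
\begin{equation}\label{eq:Jensen}
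\int\varrho|u|^2\rd\nu_j\geq\exp\int\log\big(\varrho|u|^2\big)\rd\nu_j\geq4|u(w_0)|^2,\qquad j=1,2 .
\end{equation}
Therefore
\[
\langle u_1,u_2\rangle:=\int\varrho\,u_1\overline{u_2}\rd\nu-2u_1(w_0)\overline{u_2(w_0)}
\]
is an inner product on polynomials. Multiplication by $w$ is dissipative, by \eqref{eq:Jensen} with $j=1$, and contractive, by \eqref{eq:Jensen} with $j=2$:
\begin{align*}
-\re\langle wu,u\rangle&\geq\frac14\int\varrho|u|^2\rd\nu_1-|u(w_0)|^2\geq0,\\
\langle u,u\rangle-\langle wu,wu\rangle&\geq\frac7{16}\int\varrho|u|^2\rd\nu_2-\frac32|u(w_0)|^2\geq0 .
\end{align*}
Let $A_s$ be its compression to the polynomials of degree at most $s$. The inner product is real on real polynomials, so in an orthonormal basis of such polynomials $A_s$ is a real negative matrix with $\|A_s\|\leq1$.

Since $A_s^k1=w^k$ for $k\leq s$, we have $q_s(A_s)1=q_s$. The total mass of $\nu$ is $2$, so $\langle1,1\rangle=(\Lambda-1)\nu(\partial D)$. By lemma \ref{lem:rigid} and bounded convergence, $\langle q_s,q_s\rangle\to\Lambda\nu(\partial D)$. The claim follows with $K_*^2=\Lambda/(\Lambda-1)$.
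\end{proof}

\begin{proof}[Proof of theorem \ref{thm:strong}]
The upper bound follows from theorem \ref{thm:optimal} and proposition \ref{prop:contract}. If $\cC_{s,p}-\cS'_{s,p}\to0$ along a sequence, we can choose $\cP_s$ and $C_s<\cS'(\cP_s)$ satisfying \eqref{eq:near}. Then $\|\cP_s(C_sA_s)\|\leq1$, contrary to proposition \ref{prop:expand}.
\end{proof}

\section{Consequences for the design of methods}\label{sec:examples}
\subsection{RK4 is hard to beat}
RK4 achieves at least $2.61/4=0.6525$ per stage, and $\gamma/0.6525<1.18$. By theorem \ref{thm:barrier}, no explicit RK method gains $18\%$ over it. By theorems \ref{thm:optimal} and \ref{thm:strong}, the limiting value $\gamma$ per stage is approached by strongly stable methods of every fixed order. At order five and beyond, this takes many stages.

\begin{corollary}[{\bf The cost of fifth order}]
If $\cP\in\Pi_{s,5}$ and $\cC(\cP)\geq0.65\,s$, then $s\geq23$.
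\end{corollary}
\begin{proof}
Take $C=0.65s$, so that $0<d<0.12s$. Write \eqref{eq:psi} as $t_1v+t_3v^3+t_5v^5+\ldots$. Then $0<t_1<0.09s$, $t_3<-0.1389s$ and $t_5<0$. Lemma \ref{lem:Hurwitz} requires
\[
\Delta_3=\tfrac1{45}t_1^6-\tfrac13t_1^3t_3-t_3^2+t_1t_5>0 .
\]
So $y:=t_1^3/|t_3|$ satisfies $y^2+15y>45$, whence $2.56<y<0.00525s^2$ and $s^2>487$.
\end{proof}

\subsection{Classical order}\label{sec:nonlinear}
The classical order conditions include the linear ones, so our upper bounds on CFL numbers apply to methods of classical order $p$. Conversely, our polynomials can be realized by such methods. For a smooth system in autonomous form, $\dot{\by}=\bF(\by)$, consider the stages
\[
\by_0:=\bu_n,\qquad \bk_j:=\bF(\by_j),\qquad \by_{j+1}:=\bu_n+\tfrac12\Delta t\,\bk_j .
\]
The differences $\by_j-\by_{j-1}$ and $\bk_j-\bk_{j-1}$ are $O(\Delta t^j)$. In the linear case, $\by_j-\by_{j-1}=(z/2)^j\bu_n$ with $z=\Delta t\,\LN$. For arbitrary real $\alpha_j$, the $s$-stage method
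\[
\bu_{n+1}=\bu_n+\frac{\Delta t}6\Big[\bk_0+2\bk_1+2\bk_2+\bF\Big(\bu_n+\Delta t\,\bk_2+\Delta t\sum_{j=3}^{s-2}\alpha_j(\bk_j-\bk_{j-1})\Big)\Big]
\]
differs from RK4 by $O(\Delta t^5)$. Its polynomial is that of RK4 plus $\frac16z^2\sum_j\alpha_j(z/2)^j$, which ranges over all of $\Pi_{s,4}$. For general $p$, fix an explicit method of classical order $p$ with $s_p\leq s$ stages, and add $\sum_{j=p+1}^s\alpha_j(\by_j-\by_{j-1})$ to its output. This preserves the order and realizes all of $\Pi_{s,p}$ with at most $s+s_p$ stages. Since $\cB_{s+s_p,p}-\cB_{s,p}=O(1)$, we obtain the following.

\begin{corollary}[{\bf Methods of classical order $p$}]
Restrict the suprema $\cC_{s,p}$, $\cS_{s,p}$ and $\cS'_{s,p}$ to explicit $s$-stage methods of classical order at least $p$. For $p\leq4$, theorems \ref{thm:optimal} and \ref{thm:strong} remain valid as stated. For each fixed $p\geq5$, all three quantities equal $\cB_{s,p}+O(1)$ as $s\to\infty$.
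\end{corollary}

\appendix
\section{The last zeros of the Yablonskii-Vorob'ev polynomials}
The real zeros of these polynomials and their interlacing were studied by Roffelsen \cite{Rof2012}. For completeness, we derive lemma \ref{lem:zeros} from \eqref{eq:YV} and the known identity, \cite{FOU2000},
\begin{equation}\label{eq:Wr}
Q_{k+1}'Q_{k-1}-Q_{k+1}Q_{k-1}'=(2k+1)Q_k^2 .
\end{equation}
Recall that $Q_k$ is monic of degree $k(k+1)/2$.

Statements (i) and (ii) are clear for $n=1$. Assume that they hold for $n$. Evaluating \eqref{eq:Wr} with $k=2n$ at $x_n$ gives $Q_{2n+1}(x_n)<0$. The same identity shows that $Q_{2n+1}/Q_{2n-1}$ has a positive derivative on $(x_n,\infty)$, where it therefore increases from $-\infty$ to $+\infty$. So $Q_{2n+1}$ has exactly one zero, $x_{n+1}$, in this interval, and its slope there is positive. This proves (iii) for $n$ and (i) for $n+1$.

At $x_{n+1}$, \eqref{eq:YV} reduces to $Q_{2n+2}Q_{2n}=4(Q_{2n+1}')^2>0$. By \eqref{eq:Wr}, $Q_{2n+2}/Q_{2n}$ is nondecreasing on $[x_{n+1},\infty)$, so $Q_{2n+2}>0$ there. The polynomials $Q_k$ with $k\leq2n$ are positive there because $x_{n+1}>x_n$. This proves (ii) for $n+1$.\hfill$\square$

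\begin{thebibliography}{MRW2025}

\bibitem[AAJ2023]{AAJ2023} F. Achleitner, A. Arnold and A. J\"ungel, \emph{Necessary and sufficient conditions for strong stability of explicit Runge-Kutta methods}, arXiv:2308.05689.

\bibitem[CM2003]{CM2003} P. A. Clarkson and E. L. Mansfield, \emph{The second Painlev\'e equation, its hierarchy and associated special polynomials}, Nonlinearity 16 (2003).

\bibitem[CP2017]{CP2017} M. Crouzeix and C. Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. 38 (2017).

\bibitem[FOU2000]{FOU2000} S. Fukutani, K. Okamoto and H. Umemura, \emph{Special polynomials and the Hirota bilinear relations of the second and the fourth Painlev\'e equations}, Nagoya Math. J. 159 (2000).

\bibitem[Gan1959]{Gan1959} F. R. Gantmacher, \emph{The Theory of Matrices}, Vol. 2, Chelsea, 1959.

\bibitem[JN1978]{JN1978} R. Jeltsch and O. Nevanlinna, \emph{Largest disk of stability of explicit Runge-Kutta methods}, BIT 18 (1978).

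\bibitem[JN1981]{JN1981} R. Jeltsch and O. Nevanlinna, \emph{Stability of explicit time discretizations for solving initial value problems}, Numer. Math. 37 (1981).

\bibitem[KO1996]{KO1996} K. Kajiwara and Y. Ohta, \emph{Determinant structure of the rational solutions for the Painlev\'e II equation}, J. Math. Phys. 37 (1996).

\bibitem[KA2012]{KA2012} D. I. Ketcheson and A. J. Ahmadia, \emph{Optimal stability polynomials for numerical integration of initial value problems}, Commun. Appl. Math. Comput. Sci. 7 (2012).

\bibitem[KG1984]{KG1984} I. P. E. Kinnmark and W. G. Gray, \emph{One step integration methods with maximum stability regions}, Math. Comput. Simulation 26 (1984).

\bibitem[KS1992]{KS1992} H.-O. Kreiss and G. Scherer, \emph{Method of lines for hyperbolic differential equations}, SIAM J. Numer. Anal. 29 (1992).

\bibitem[KW1993]{KW1993} H.-O. Kreiss and L. Wu, \emph{On the stability definition of difference approximations for the initial boundary value problem}, Appl. Numer. Math. 12 (1993).

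\bibitem[LS2026]{LS2026} E. Lorist and F. L. Schwenninger, \emph{A solution to Crouzeix's conjecture}, arXiv:2608.03841.

\bibitem[MRW2025]{MRW2025} E. Mi\~na-D\'iaz, O. Rubin and A. Wennman, \emph{Norms of Chebyshev and Faber polynomials on curves with corners and cusps}, preprint, 2025.

\bibitem[NT2005]{NT2005} B. Nagy and V. Totik, \emph{Sharpening of Hilbert's lemniscate theorem}, J. Anal. Math. 96 (2005).

\bibitem[Pau2002]{Pau2002} V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.

\bibitem[Rof2012]{Rof2012} P. Roffelsen, \emph{On the number of real roots of the Yablonskii-Vorob'ev polynomials}, SIGMA 8 (2012).

\bibitem[SA2025]{SA2025} H. Shugart and J. M. Altschuler, \emph{Min-max optimization is strictly easier than variational inequalities}, arXiv:2511.03052.

\bibitem[SS2017]{SS2017} Z. Sun and C.-W. Shu, \emph{Stability of the fourth order Runge-Kutta method for time-dependent partial differential equations}, Ann. Math. Sci. Appl. 2 (2017).

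\bibitem[SS2019]{SS2019} Z. Sun and C.-W. Shu, \emph{Strong stability of explicit Runge-Kutta time discretizations}, SIAM J. Numer. Anal. 57 (2019).

\bibitem[Tad2002]{Tad2002} E. Tadmor, \emph{From semidiscrete to fully discrete: stability of Runge-Kutta schemes by the energy method. II}, in: Collected Lectures on the Preservation of Stability under Discretization, SIAM, 2002.

\bibitem[Tad2025]{Tad2025} E. Tadmor, \emph{On the stability of Runge-Kutta methods for arbitrarily large systems of ODEs}, Comm. Pure Appl. Math. 78 (2025). Numbering refers to the preprint \emph{Runge-Kutta methods are stable}, arXiv:2312.15546.

\bibitem[Tsi2022]{Tsi2022} G. Tsikalas, \emph{A note on a spectral constant associated with an annulus}, Oper. Matrices 16 (2022).

\bibitem[Vic1983]{Vic1983} R. Vichnevetsky, \emph{New stability theorems concerning one-step numerical methods for ordinary differential equations}, Math. Comput. Simulation 25 (1983).

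\bibitem[Wid1969]{Wid1969} H. Widom, \emph{Extremal polynomials associated with a system of curves in the complex plane}, Adv. Math. 3 (1969).

\end{thebibliography}
\end{document}
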